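# Weights for distribution-free goodness-of-fit tests in many dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is investigated whether the weight function in van Hameren's goodness-of-fit statistic can be chosen such that the asymptotic test-distribution does not depend on the tested density $P$ at all. For periodic product kernels with power-law spectrum in any dimension larger than one, the modulus of the weight is shown to be rigid: the eigenvalues of the test interlace those of the kernel only if this modulus is $1/\sqrt P$. A choice of weights that is constant for the uniform density therefore works only on a finite-dimensional family of densities. The sign, however, is flexible. On any class of densities with uniformly converging lower Riemann sums and a common lower bound that vanishes at most polynomially at the boundary, signs can be chosen such that all functions $\pm\sqrt P$ have the same Fourier moduli. The asymptotic test-distribution is then exactly the same throughout the class, for every translation-invariant kernel and in every dimension.

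## 1 Introduction

A goodness-of-fit (GOF) test compares a sample with a proposed probability density function (PDF) by means of a statistic. To judge the value of the statistic one needs its distribution under the hypothesis, the *test-distribution* (TD). The test is *distribution-free* if one TD serves for all PDFs under consideration. Here, this will always refer to the limit of infinite sample size.

In dimension $d>1$, distribution-free tests can be obtained by mapping the data [2] or by transforming the empirical process [3]. Van Hameren [1] proposed something simpler: keep both the data and the kernel of a quadratic discrepancy, and give each data-point $x$ a weight $Q(x)$. With $Q=1/\sqrt P$, the PDF $P$ enters only through a term of rank one, so that the eigenvalues that determine the TD interlace those of the kernel. The TD then depends only weakly on $P$, but it does depend on it. Khmaladze's transformation [3] removes this dependence by combining the same weight with a reflection in function space, which is not a weight.

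We ask whether a better weight could remove it. The answer has two parts.

First, we will see that the modulus of $Q$ cannot be improved. For product kernels with power-law spectrum, which include the example of [1], and for $d\ge2$, even an approximate form of interlacing forces $|Q|=1/\sqrt P$ (Theorem 1). No regularity of $P$ or $Q$ is assumed, apart from $\int Q^2P<\infty$. Consequently, if $|Q|=1$ for the uniform PDF, then the test can be distribution-free only on a totally bounded class of PDFs, and if $Q=1$ there, only on a finite-dimensional one (Theorem 2).

Secondly, we will see that the sign of $Q$ is enough to make the test exactly distribution-free on large infinite-dimensional classes, for all translation-invariant kernels at once (Theorem 3). An example is any equicontinuous class of PDFs with a common positive lower bound.

Theorem 1 is an inverse spectral result in the spirit of Ambarzumian [4], with the complication that the spectrum is known only up to a perturbation of finite rank. The closest earlier work concerns the direct problem. Leading eigenvalue asymptotics for tensor products are given in [5], and a second term for smooth bisingular operators on a product of two closed manifolds in [6]. We use a trace inequality in place of a second term, which allows for measurable weights and any number of factors.

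The iteration behind Theorem 3 fills the gap below a prescribed modulus with faster and faster oscillations. This idea is known from the construction of inner functions [7] and of indicator functions with thin spectrum [8, 9]. What is added here is that a whole class of moduli is treated simultaneously, with exactly one power spectrum.

## 2 The structure of weighted statistics

Let $\Omega=[0,1)^d$ and $e_n(x)=e^{2\pi i\,n\cdot x}$ for $n\in\mathbb Z^d$. As in [1], $\langle f\rangle$ is the integral of $f$ over $\Omega$, and $\langle f\rangle_N$ is its average over $N$ independent data-points with PDF $P$. A translation-invariant kernel is given by numbers $\sigma_n=\sigma_{-n}\ge0$ with $\sum\sigma_n^2<\infty$. A *weight* is a real measurable function $Q$ with $\langle Q^2P\rangle<\infty$. The statistic of [1] is
$$
T_N=N\sum_{n\in\mathbb Z^d}\sigma_n^2\,\big|\langle e_nQ\rangle_N-\langle e_nQP\rangle\big|^2 .
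$$
We say that the kernel is of *diaphony type* if
$$
\sigma_n=\prod_{i=1}^d s(n_i),\qquad s(\nu)=s(-\nu)>0,\qquad s(\nu)\sim c\,|\nu|^{-\gamma}\quad(|\nu|\to\infty)
\tag{1}
$$
for some $c>0$ and $\gamma>1/2$. The example of [1] has $s(\nu)=1/\max(1,|\nu|)$.

A *rule* on a class $\mathcal C$ of PDFs assigns a weight $Q_P$ to each $P\in\mathcal C$. It is *normalized* if $\mathcal C$ contains the uniform PDF $P=1$ and $|Q_1|=1$. Every rule of the form $Q_P(x)=q(P(x))$, and more generally every rule that commutes with the translations of the torus, has a constant $Q_1$. Unless this constant is zero, such a rule is normalized after rescaling.

### 2.1 The asymptotic test-distribution

Let $K$ be the operator with $Ke_n=\sigma_ne_n$, and put
$$
m=Q^2P,\qquad \psi=QP .
$$
Both functions are integrable. The operator $\sqrt m\,K$ is Hilbert–Schmidt, and we write $KmK$ for $(\sqrt m\,K)^*(\sqrt m\,K)$.

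The statistic is the squared norm of a normalized sum of independent centered vectors in real $L^2(\Omega)$, with covariance
$$
A=KmK-(K\psi)\otimes(K\psi).
\tag{2}
$$
This is the matrix $A$ of [1]. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. By the central limit theorem in Hilbert space, $T_N$ converges in distribution to $\sum_j\lambda_j\xi_j^2$, with independent standard Gaussian $\xi_j$. The generating function of the limit is
$$
G_\infty(z)=\det(1-2zA)^{-1/2}.
$$
The zeros of $G_\infty^{-2}$ show that two TDs are equal if and only if the non-zero eigenvalues, with multiplicities, are equal.

The last term in (2) has rank at most one, so the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $KmK$ satisfy
$$
\mu_{j+1}\le\lambda_j\le\mu_j .
\tag{3}
$$

### 2.2 Weights of modulus $1/\sqrt P$

Let $\tau_1\ge\tau_2\ge\cdots$ be the numbers $\sigma_n^2$ in decreasing order. Suppose that $m=1$ almost everywhere, which requires $P>0$ almost everywhere. Then (3) becomes the interlacing relation of [1],
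$$
\tau_{j+1}\le\lambda_j\le\tau_j .
\tag{4}
$$
Furthermore, $\psi^2=P$ and $Q=1/\psi$, so $\psi$ is a unit vector in $L^2$. The determinant formula for a perturbation of rank one gives
$$
G_\infty(z)^{-2}=\det(1-2zK^2)\sum_n\frac{|\hat\psi(n)|^2}{1-2z\sigma_n^2}.
\tag{5}
$$
If all $\sigma_n$ are positive, the residues of the last sum show that the TD determines, and is determined by, the *shell energies*
$$
w(\sigma)=\sum_{n:\ \sigma_n=\sigma}|\hat\psi(n)|^2 .
\tag{6}
$$
Each shell $\{n:\sigma_n=\sigma\}$ is then finite, and the energies add up to one.

## 3 Rigidity of the modulus in many dimensions

In this section the kernel is of diaphony type. The cumulants of the TD are proportional to the power sums $\sum\lambda_j^r$ with integer $r$, and in those the term of rank one cannot be separated from $m$. We therefore go to the fractional exponent at which the sums diverge, where this term becomes negligible.

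Put $r_0=1/(2\gamma)<1$ and $r=r_0+\varepsilon$, and define
$$
Z(r)=\sum_n\sigma_n^{2r},\qquad Z_m(r)=\operatorname{tr}(KmK)^r .
$$
By (1),
$$
Z(r)=\Big(\sum_\nu s(\nu)^{2r}\Big)^d\asymp\varepsilon^{-d}\qquad(\varepsilon\downarrow0).
\tag{7}
$$

### 3.1 Two bounds for fractional traces

We use two published inequalities for bounded positive operators $X,Y$ and $0<r\le1$. The first is that of Araki, Lieb and Thirring [10],
$$
\operatorname{tr}(YXY)^r\ge\operatorname{tr}(Y^rX^rY^r).
$$
The second, for compact $X$ and $Y$, is that of Rotfel'd [11],
$$
\operatorname{tr}(X+Y)^r\le\operatorname{tr}X^r+\operatorname{tr}Y^r .
$$
It extends to norm-convergent infinite sums, by monotone convergence of the eigenvalues.

Apply the first inequality with $Y=K$ and $X=\min(m,a)$, and evaluate its right-hand side in the Fourier basis. Since $KmK\ge KXK$, letting $a\to\infty$ gives
$$
Z_m(r)\ge Z(r)\,\langle m^r\rangle\qquad(r_0<r\le1).
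\tag{8}
$$

Next we show that this bound is sharp to leading order:
$$
\limsup_{r\downarrow r_0}\frac{Z_m(r)}{Z(r)}\le\langle m^{r_0}\rangle .
\tag{9}
$$
The non-zero eigenvalues of $KmK$ are those of
$$
(\sqrt m\,K)(\sqrt m\,K)^*=\sum_n\sigma_n^2\,(\sqrt m\,e_n)\otimes(\sqrt m\,e_n).
$$
Fix an integer $M$, and cut $\mathbb Z^d$ into a regular grid of boxes $\beta$ with $M^d$ points each. The Gram matrix $H$ of the vectors $\sqrt m\,e_n$, $n\in\beta$, is the same for each box. Rotfel'd's inequality gives
$$
Z_m(r)\le\operatorname{tr}H^r\,\sum_\beta\max_{n\in\beta}\sigma_n^{2r}.
\tag{10}
$$

The trace is estimated as is usual for Toeplitz matrices. Fix $x$, and let $y$ run over the $M^d$ points of $\Omega\cap M^{-1}\mathbb Z^d$. The vectors $M^{-d/2}\big(\overline{e_n(x+y)}\big)_{n\in\beta}$ form an orthonormal basis. The diagonal entries of $H$ in this basis are $m_M(x+y)$, where $m_M$ is the Fejér mean of $m$. Concavity of the $r$-th power gives $\operatorname{tr}H^r\le\sum_y m_M(x+y)^r$, and integration over $x$ gives
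$$
\operatorname{tr}H^r\le M^d\langle m_M^r\rangle .
$$

The sum in (10) factorizes over the coordinates. The ratio of the largest to the smallest value of $s$ on $M$ consecutive integers tends to one at infinity, while $\sum_\nu s(\nu)^{2r}$ diverges as $r\downarrow r_0$. Hence
$$
M^d\sum_\beta\max_{n\in\beta}\sigma_n^{2r}=(1+o(1))\,Z(r).
$$
So the left-hand side of (9) is at most $\langle m_M^{r_0}\rangle$. Finally,
$$
|\langle m_M^{r_0}\rangle-\langle m^{r_0}\rangle|\le\langle|m_M-m|\rangle^{r_0}\to0\qquad(M\to\infty),
$$
which proves (9).

### 3.2 From the eigenvalues to the weight

Let $d\ge2$. Assume that there are an integer $\ell\ge0$ and numbers $0\le\delta_j=o(1/\log j)$ such that
$$
(1-\delta_j)\,\tau_{j+\ell}\le\lambda_j\le(1+\delta_j)\,\tau_{j-\ell}\qquad\text{for all large }j .
\tag{11}
$$
This is much weaker than (4).

The modes on one coordinate axis show that $\tau_j\ge c'j^{-2\gamma}$ with $c'>0$. For large $j$ we therefore have
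$$
\int_r^{r+1}\tau_j^{\,y}\,dy=\frac{\tau_j^r(1-\tau_j)}{\log(1/\tau_j)}\ge c''\,\frac{\tau_j^r}{\log j},
$$
with $c''>0$. Summing over $j$, and using (7) and $d\ge2$, we get
$$
\sum_{j\ge2}\frac{\tau_j^r}{\log j}=O(\varepsilon^{1-d}).
$$
The factors $1\pm\delta_j$ in (11) thus change the sum of the $r$-th powers by $o(\varepsilon^{1-d})$. The shift $\ell$, the finitely many exceptional indices, and the passage (3) from $\lambda_j$ to $\mu_j$ change it by $O(1)$. This is also $o(\varepsilon^{1-d})$, again because $d\ge2$. Dividing by (7), we find
$$
\frac{Z_m(r)}{Z(r)}=1+o(\varepsilon).
\tag{12}
$$

Put $b=m^{r_0}$. From (9) and (12) we have $\langle b\rangle\ge1$. From (8) and (12), together with $e^t\ge1+t$, we have
$$
\langle b\rangle+\frac{\varepsilon}{r_0}\langle b\log b\rangle\le\langle b^{1+\varepsilon/r_0}\rangle=\langle m^r\rangle\le1+o(\varepsilon).
$$
It follows that $\langle b\rangle=1$ and $\langle b\log b\rangle\le0$. But $b\log b\ge b-1$, with equality only at $b=1$. So $b=1$ almost everywhere, and we have proved the following.

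**Theorem 1.** *Let $d\ge2$, let the kernel be of diaphony type, and let $P$ be any PDF and $Q$ any weight. If the eigenvalues satisfy (11), then $P>0$ and $|Q|=1/\sqrt P$ almost everywhere. In that case they satisfy (4).*

### 3.3 Consequences for distribution-free rules

Consider a normalized distribution-free rule on a class $\mathcal C$. The eigenvalues for $P=1$ satisfy (4), and every $P\in\mathcal C$ has the same eigenvalues. By Theorem 1, $|Q_P|=1/\sqrt P$. By section 2.2, all functions $\psi_P=Q_PP$ then have the same shell energies.

Given $\delta>0$, finitely many shells carry all but $\delta$ of the energy, and these shells span a space of finite dimension. So the $\psi_P$ form a totally bounded subset of $L^2$. Since $\|P-P'\|_1\le2\|\psi_P-\psi_{P'}\|_2$, the class $\mathcal C$ is totally bounded in $L^1$.

If $Q_1=1$, then all the energy lies in the shell of $n=0$. Conversely, a real unit vector $\psi$ with spectrum in this shell is a trigonometric polynomial, so it is non-zero almost everywhere. The pair $P=\psi^2$, $Q=1/\psi$ then has the same shell energies as the pair $P=Q=1$. We collect these facts.

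**Theorem 2.** *Let $d\ge2$ and let the kernel be of diaphony type.*

1. *If a normalized rule is distribution-free on $\mathcal C$, then $|Q_P|=1/\sqrt P$ for all $P\in\mathcal C$, and $\mathcal C$ is totally bounded in $L^1$.*
2. *A pair $(P,Q)$ has the same TD as the pair $P=Q=1$ if and only if $P=\psi^2$ and $Q=1/\psi$ for a real unit vector $\psi$ in the span of $\{e_n:\sigma_n=\sigma_0\}$.*

In particular, no normalized rule is distribution-free on all smooth positive PDFs. The PDFs $1+\frac12\cos(2\pi jx_1)$, $j\ge1$, already fail to be totally bounded.

## 4 Construction of distribution-free weights

Only the sign of $Q$ is left to be chosen. By (5), it suffices to choose it such that the numbers $|\hat\psi_P(n)|$ do not depend on $P$. We will build $\psi_P$ from wave packets with disjoint spectra. The shapes and frequencies of the packets will be the same for all $P$, and only their positions will differ. Moving a packet changes only the phases of its Fourier coefficients.

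In this section $d\ge1$ is arbitrary. By *cells* we mean the $M^d$ cubes of side $1/M$ that partition $\Omega$. We make two assumptions on the class $\mathcal C$.

* **(a)** There are $\eta>0$ and an integer $k\ge0$ such that $P(x)\ge\eta\,\operatorname{dist}(x,\partial\Omega)^k$ for all $P\in\mathcal C$ and all $x$.
* **(b)** The lower Riemann sums $M^{-d}\sum_{\text{cells }I}\inf_IP$ converge to $1$ as $M\to\infty$, uniformly in $P\in\mathcal C$.

Both hold for an equicontinuous class on the closed cube with a common positive lower bound. Unbounded and discontinuous PDFs are not excluded. Adding the uniform PDF to a class preserves both assumptions.

We also fix a set $\Gamma=-\Gamma\subset\mathbb Z^d$ that contains arbitrarily large cubic boxes, for instance $\Gamma=\mathbb Z^d$. Put
$$
\theta(x)=\prod_{i=1}^d\sin^{2k}(\pi x_i).
$$
By (a) and the inequality $|\sin Mu|\le M|\sin u|$, there is an $\eta_0>0$ such that
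$$
\sqrt P\ge\eta_0\,\theta\quad(P\in\mathcal C),\qquad \theta(Mx)\le M^{2kd}\,\theta(x).
\tag{13}
$$

Starting from $\psi_{P,0}=0$, we construct real trigonometric polynomials $\psi_{P,t}$, $t=0,1,2,\dots$, with two properties:

* **(i)** $|\hat\psi_{P,t}(n)|$ does not depend on $P$, and vanishes for $n\notin\Gamma$.
* **(ii)** The gap $g_{P,t}=\sqrt P-|\psi_{P,t}|$ satisfies $g_{P,t}\ge2^{-t}\sqrt P$.

The missing energy $\rho_t=1-\langle\psi_{P,t}^2\rangle$ is then positive and independent of $P$. Suppose that step $t$ is complete, and write $\rho=\rho_t$.

### 4.1 Finding room

For $0<\rho\le1$, let $\kappa(\rho)$ be the infimum of the volumes of the sets $B$ with $\int_BP\ge\rho/2$ for some $P\in\mathcal C$. This function is non-decreasing and does not depend on $t$.

It is also positive. Indeed, choose $M_0$ such that all lower Riemann sums at level $M_0$ exceed $1-\rho/4$. The infimum of a PDF over a cell is at most $M_0^d$, so that $\int_BP\le\rho/4+M_0^d\,|B|$.

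For a cell $I$, put $f_I=\inf_I\sqrt P$ and $a_I=\sup_I|\psi_{P,t}|$. By (i), the polynomials $\psi_{P,t}$ are bounded and Lipschitz, uniformly in $P$. Together with (b), this allows us to fix $M$ such that, for all $P\in\mathcal C$,
$$
M^{-d}\sum_I(f_I^2-a_I^2)\ge\frac{3\rho}4,\qquad M^{-d}\sum_Ia_I^2\le1 .
$$
Call $I$ *good* for $P$ if $f_I-a_I\ge\rho/8$. By the Schwarz inequality, the other cells contribute at most
$$
\frac\rho8\,M^{-d}\sum_I(f_I+a_I)\le\frac\rho4
$$
to the first sum. The good cells therefore have probability at least $\rho/2$, so there are at least
$$
q=\lceil\kappa(\rho)M^d\rceil
$$
of them. For each $P$ we select exactly $q$ good cells, and denote their lower corners by $x_{P,1},\dots,x_{P,q}$. On these cells, $g_{P,t}\ge\rho/8$.

### 4.2 Placing the packets

Fix, once for all steps, a non-zero continuous function $v$ on $\mathbb R^d$ with $0\le v\le1$ and support in the open unit cube. For a small $\delta>0$, choose a real trigonometric polynomial $u$ with $|u(x)-v(Mx)|\le\delta$ on $\Omega$. The envelope of the packets is the trigonometric polynomial
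$$
\phi(x)=\frac{\rho}{32}\,\theta(Mx)\,u(x).
$$

Let $S$ be the spectrum of $\phi$, a finite symmetric set. Choose $n_1,\dots,n_q\in\mathbb Z^d$ such that the $2q$ sets $\pm n_l+S$ lie in $\Gamma$, are pairwise disjoint, and avoid the common spectrum of the $\psi_{P,t}$. This can be done one $l$ at a time, because $\Gamma$ still contains arbitrarily large boxes after a finite set is removed. Define
$$
h_P(x)=\sum_{l=1}^q\phi(x-x_{P,l})\cos(2\pi\,n_l\cdot x),\qquad \psi_{P,t+1}=\psi_{P,t}+h_P .
$$

For $n\in S$, the Fourier coefficient of $h_P$ at $\pm n_l+n$ is $\frac12\hat\phi(n)\,e^{-2\pi i\,n\cdot x_{P,l}}$. Its modulus does not depend on $P$, so (i) holds at step $t+1$.

Let $B_P$ be the union of the selected cells. Since $\theta(M(x-x_{P,l}))=\theta(Mx)$, we find with (13) that
$$
|h_P(x)|\le\frac\rho{32}\,\theta(Mx)\big(1_{B_P}(x)+q\delta\big)\le\frac14\,g_{P,t}(x)+q\,\delta\,M^{2kd}\,\theta(x).
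$$
By (ii) and (13), $g_{P,t}\ge2^{-t}\eta_0\theta$. So for $\delta$ small enough, independently of $P$, we have $|h_P|\le\frac12g_{P,t}$. This gives (ii) at step $t+1$.

We also take $\delta$ so small that $\langle\phi^2\rangle\ge\frac12(\rho/32)^2M^{-d}\langle\theta^2v^2\rangle$. The disjointness of the spectra then gives
$$
\rho_t-\rho_{t+1}=\langle h_P^2\rangle=\frac q2\,\langle\phi^2\rangle\ge2^{-12}\,\langle\theta^2v^2\rangle\,\kappa(\rho_t)\,\rho_t^2 .
\tag{14}
$$

### 4.3 The limit

Since $\kappa$ is positive and non-decreasing, (14) forces $\rho_t\to0$. The increments are orthogonal, so $\psi_{P,t}$ converges in $L^2$ to a unit vector $\psi_P$. By (ii), $|\psi_P|\le\sqrt P$ almost everywhere. As $\sqrt P$ is a unit vector too, equality holds almost everywhere. Property (i) passes to the limit, and with (5) we arrive at the following.

**Theorem 3.** *Let $d\ge1$, let $\mathcal C$ satisfy (a) and (b), and let $\Gamma=-\Gamma\subset\mathbb Z^d$ contain arbitrarily large cubic boxes. Then there are real functions $\psi_P$, $P\in\mathcal C$, with $\psi_P^2=P$ almost everywhere, whose Fourier moduli $|\hat\psi_P(n)|$ do not depend on $P$ and vanish outside $\Gamma$. The rule*
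$$
Q_P=1/\psi_P=\pm1/\sqrt P
$$
*is distribution-free on $\mathcal C$ for every translation-invariant kernel with $\sum\sigma_n^2<\infty$.*

If all $\sigma_n$ are positive, the signs do not destroy consistency. For data with another PDF $P'$ such that $\langle|Q_P|P'\rangle<\infty$, the law of large numbers gives $T_N/N\to\|KQ_P(P'-P)\|_2^2>0$.

The positivity of the $\sigma_n$ is also what limits the size of the class in Theorem 2. Suppose that the modes in $\Gamma$ are deleted from the kernel, where $\Gamma$ may have density zero. Applying Theorem 3 to each PDF separately gives $K\psi_P=0$, so that $A=K^2$. For such a kernel, one rule is distribution-free on *all* positive continuous PDFs on the closed cube, and its TD is that of $\sum_j\tau_j\xi_j^2$. The consistency argument then no longer applies.

## 5 Example

We return to the kernel of [1], with $s(\nu)=1/\max(1,|\nu|)$. The shell of $n=0$ is $\{-1,0,1\}^d$. So for $d\ge2$, the TD of the uniform case can be reproduced exactly by some weight if and only if $P$ is the square of a real trigonometric polynomial of degree at most one in each variable. These PDFs form a family with $3^d-1$ parameters.

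We use this kernel to show that the assumptions of Theorems 1 and 3 cannot simply be dropped.

### 5.1 Sharpness of the rigidity

Let $b$ equal $1/2$ on $[0,\frac12)$ and $3/2$ on $[\frac12,1)$. Take $Q=b(x_1)/\sqrt P$, with any positive $P$. Let $\mathcal N_d(\Lambda)$ be the number of singular values of $b(x_1)K$ that are at least $1/\Lambda$.

First let $d=1$. Up to a unitary factor on the right, $K$ is the operator $K'$ with $K'e_0=e_0$ and $K'e_n=e_n/(in)$. The integration operator $Vf(x)=\int_0^xf$ has singular values $1/(\pi(j-\frac12))$, and the range of $K'-2\pi V$ lies in the span of $1$ and $x$. Cutting the interval in the middle shows that $bV$ is, up to rank one, unitarily equivalent to $\frac14V\oplus\frac34V$. Hence
$$
\mathcal N_1(\Lambda)=\tfrac12\Lambda+\tfrac32\Lambda+O(1)=2\Lambda+O(1),
$$
which is also the count for $K$ itself. So (11) holds with $\delta_j=0$ although $m\ne1$, and Theorem 1 is false for $d=1$.

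For $d\ge2$, the recursion $\mathcal N_d(\Lambda)=\sum_\nu\mathcal N_{d-1}(s(\nu)\Lambda)$ gives by induction
$$
\mathcal N_d(\Lambda)=\frac{2^d}{(d-1)!}\,\Lambda\log^{d-1}\Lambda+O(\Lambda\log^{d-2}\Lambda).
$$
The same formula holds for $K$. Inverting it and using (3), we get $\lambda_j/\tau_j=1+O(1/\log j)$. So the condition $\delta_j=o(1/\log j)$ in (11) cannot be relaxed to $O(1/\log j)$.

### 5.2 Total boundedness is not sufficient

In view of Theorem 2, one might hope that (b) can be replaced by total boundedness in $L^1$. For $d\ge2$ this is false, even for PDFs with values between $1/4$ and $2$.

For integers $p\ge3$ and $2^p\le L<2^{p+1}$, put
$$
B_L=\{x:\operatorname{dist}(Lx_1,\mathbb Z)\le1/p\},\qquad P_L=\frac{1-\frac34\,1_{B_L}}{1-\frac3{2p}} .
$$
Then $P_L\to1$ in $L^1$, so these PDFs form a compact class together with the uniform one.

Suppose that this class has a normalized distribution-free rule. By section 3.3, the functions $\psi_L=Q_{P_L}P_L$ satisfy $\psi_L^2=P_L$, have common shell energies $w$, and form a totally bounded subset of $L^2$. We test them against the PDF
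$$
\omega_L(x)=p\,\big(1-p\operatorname{dist}(Lx_1,\mathbb Z)\big)_+=\sum_{j\in\mathbb Z}c_j\,e^{2\pi i\,jLx_1},
$$
which is supported in $B_L$. The coefficients depend only on $p$, and satisfy $c_j\ge0$, $c_0=1$ and $\sum_jc_j=p$. With $\mathbf e=(1,0,\dots,0)$, we have
$$
\big|\widehat{\psi_L\omega_L}(n)-\hat\psi_L(n)\big|\le\sum_{j\ne0}c_j\sqrt{w(\sigma_{n-jL\mathbf e})}\, .
\tag{15}
$$

For fixed $n$ and $j\neq0$, the points $n-jL\mathbf e$ meet each shell at most three times as $L$ varies. By the Schwarz inequality, the average of the right-hand side of (15) over $2^p\le L<2^{p+1}$ is at most $p\sqrt{3\cdot2^{-p}}$. This still tends to zero after summation over all $n$ with $\max_i|n_i|\le p$. So there is a sequence $L\to\infty$ along which (15) tends to zero for every $n$.

Along a subsequence, $\psi_L$ converges in $L^2$ to a function $\psi$, and $|\psi|=1$ because $P_L\to1$. On $B_L$, however, $|\psi_L|=\frac12+o(1)$, and $\omega_L$ converges weakly to the uniform PDF. For every trigonometric polynomial $f$ we therefore find
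$$
|\langle\psi f\rangle|=\lim|\langle\psi_L\omega_Lf\rangle|\le\tfrac12\langle|f|\rangle .
$$
This implies $|\psi|\le\frac12$, a contradiction. So the class has no normalized distribution-free rule.

## 6 Conclusion

We have seen that, for kernels of diaphony type and $d\ge2$, the weight $1/\sqrt P$ of [1] is, up to its sign, the only one for which the eigenvalues interlace those of the kernel. As a result, no normalized rule is distribution-free on all smooth positive PDFs. On every class that satisfies (a) and (b), on the other hand, a choice of sign makes the asymptotic TD exactly independent of the PDF, in any dimension and for any translation-invariant kernel.

The signs constructed here oscillate rapidly, and no claim is made about the power of the resulting tests for finite samples. Two questions remain open: which totally bounded classes admit a normalized distribution-free rule, and whether a rule that is not normalized can give one non-degenerate TD for all smooth positive PDFs with a kernel of diaphony type.

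## References

[1] A. van Hameren, *Goodness-of-fit tests in many dimensions*, arXiv:physics/0405008.

[2] M. Rosenblatt, *Remarks on a multivariate transformation*, Ann. Math. Statist. **23** (1952) 470–472.

[3] E. Khmaladze, *Unitary transformations, empirical processes and distribution free testing*, Bernoulli **22** (2016) 563–588.

[4] V. Ambarzumian, *Über eine Frage der Eigenwerttheorie*, Z. Phys. **53** (1929) 690–695.

[5] A. Karol', A. Nazarov and Ya. Nikitin, *Small ball probabilities for Gaussian random fields and tensor products of compact operators*, Trans. Amer. Math. Soc. **360** (2008) 1443–1474.

[6] U. Battisti, *Weyl asymptotics of bisingular operators and Dirichlet divisor problem*, arXiv:1012.1518.

[7] A. B. Aleksandrov, *The existence of inner functions in the ball*, Mat. Sb. **118** (1982) 147–163.

[8] F. Nazarov and A. Olevskii, *A function with support of finite measure and "small" spectrum*, in: 50 Years with Hardy Spaces (Birkhäuser, 2018).

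[9] S. V. Kislyakov and P. S. Perstneva, *Indicator functions with uniformly bounded Fourier sums and large gaps in the spectrum*, J. Fourier Anal. Appl. **27** (2021).

[10] H. Araki, *On an inequality of Lieb and Thirring*, Lett. Math. Phys. **19** (1990) 167–170.

[11] S. Yu. Rotfel'd, *Remarks on the singular numbers of a sum of completely continuous operators*, Funct. Anal. Appl. **1** (1967) 252–253.
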